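# THRESHOLDS FOR THE STABILITY CUTOFF IN DRIFT ESTIMATION FROM I.I.D. DIFFUSION PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift is estimated by least squares on a space of dimension $m$ from $N$ independent scalar diffusion paths, continuously observed up to a fixed time. The usual risk bounds discard the estimator when a conditioning index of the empirical Gram matrix exceeds a level $K\asymp N/\log N$. We determine how large $K$ may be if, for every space, the variance in empirical norm is to be at most $1+o(1)$ times its regression value. For functions of the state alone and $\log^6N\ll m\le N$, the necessary and sufficient condition is $\log\log K=o(m)$. For large enough $K$, the variance can be multiplied by almost $4$, and any penalty constant below $4$ can make model selection inconsistent. For functions of time and state, with $m\le N$ and $K$ powers of $N$, the threshold is $K=Nm^{2/3}$, above which a factor $\log N$ is lost. The upper bounds assume a drift of linear growth and a $C^1$ Lipschitz diffusion coefficient bounded above and away from zero. The lower bounds hold for Brownian motion.

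*MSC2020 subject classifications.* 62G05, 62M05, 60J55.

*Key words and phrases.* Drift estimation, local time, minimal penalty, projection estimator, stability condition.

## 1. Introduction

Suppose that we observe on $[0,T]$ independent solutions of
$$dX_i(s)=b(s,X_i(s))\,ds+\sigma(X_i(s))\,dW_i(s),\qquad X_i(0)=x_0,\quad i=1,\dots,N. \tag{1.1}$$
For a drift that does not depend on time, Comte and Genon-Catalot (2020) study the least squares estimator on a space of dimension $m$. Following the stability analysis of Cohen, Davenport and Leviatan (2013), they set it to zero unless
$$L\,\big(\|\widehat\Psi^{-1}\|_{\rm op}\vee1\big)\le K,\qquad K\asymp N/\log N.$$
Here $\widehat\Psi$ is the empirical Gram matrix and $L$ is the supremum of the sum of the squared basis functions. When $\mathbb E\widehat\Psi$ obeys a similar restriction and $\sigma=1$, their Proposition 2.1 has variance term $2m/(NT)$.

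This cutoff has been carried over to other models, for instance by Halconruy and Marie (2022). Ella-Mintsa (2026) avoids it, for the diffusion coefficient of an ergodic process, by bounding the inverse Gram matrix of particular bases. The restriction is severe in practice: the simulations of Comte and Genon-Catalot (2020) use a much weaker constraint than their theorems allow.

In regression, the variance in empirical norm is at most the noise level times $m$, whatever the design. This follows by conditioning on the design. In (1.1), the design determines the noise, so that argument is unavailable. General self-normalized inequalities (de la Peña, Klass and Lai (2004), Abbasi-Yadkori, Pál and Szepesvári (2011)) give $m\log K$ in place of $m$. Such losses do occur when covariates may be chosen from the whole past; see Lai and Wei (1982), Lattimore (2023) and Chen et al. (2026). Those examples do not decide the question for fixed functions of independent diffusions.

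We find the level at which the regression value stops being an upper bound. The upper bounds require Assumption (H) below, and the examples use Brownian motion.

- For functions of the state and $\log^6N\ll m\le N$, the level is *doubly exponential*. If $\log\log K=o(m)$, the factor $2$ improves to $1+o(1)$, and otherwise it does not. When $\log\log K$ is a large multiple of $m$, the factor can approach $4$, so the bound with factor $2$ is false.
- For functions of time and state and $m\le N$, the level is $Nm^{2/3}$ on the polynomial scale. Above it, even the order $m/(NT)$ fails.

Section 2 treats a fixed space and Section 3 treats model selection. Section 4 discusses the scope of the results. Proofs are in Section 5, and the classical results they use are stated in Section 6.

## 2. Projection estimators on a fixed space

### 2.1. Assumptions

The upper bounds are proved under the following condition.

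**(H)** The function $b$ is Borel with $|b(s,x)|\le c_0(1+|x|)$. The function $\sigma$ is $C^1$, with $0<\sigma_0\le\sigma\le\sigma_1$ and $|\sigma'|\le c_0$.

The *Brownian model* is the case $b=0$, $\sigma=1$, $x_0=0$, $T=1$. Throughout, $N\ge2$ and $K\ge16$. Constants $c,C$ may depend on $T,x_0,c_0,\sigma_0,\sigma_1$ and on the parameters $\varepsilon,\kappa$ below. They do not depend on $N,m,K$ or the space.

A *space* $S$ is an $m$-dimensional subspace of $\mathbb L^2([0,T]\times\mathbb R)$ spanned by bounded Borel functions. It is *homogeneous* if its elements depend only on $x$, and we then use the norm of $\mathbb L^2(\mathbb R)$. In both cases the norm is written $\|\cdot\|$.

### 2.2. The estimator and its cutoff

Set
$$\|t\|_N^2=\frac1{NT}\sum_{i=1}^N\int_0^Tt^2(s,X_i(s))\,ds,\qquad \|t\|_f^2=\mathbb E\|t\|_N^2.$$
Let $\widehat\Psi$ be the matrix of $\|\cdot\|_N^2$ in an orthonormal basis of $S$, and define
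$$L(S)=\sup_{t\in S\setminus\{0\}}\frac{\|t\|_\infty^2}{\|t\|^2},\qquad \Lambda_K=\Lambda_K(S)=\big\{L(S)(\|\widehat\Psi^{-1}\|_{\rm op}\vee1)\le K\big\}.$$
On $\Lambda_K$, the estimator $\hat b_S$ is the minimizer over $S$ of
$$\|t\|_N^2-\frac2{NT}\sum_{i=1}^N\int_0^Tt(s,X_i(s))\,dX_i(s).$$
We introduce
$$M(t)=\sum_{i=1}^N\int_0^T(t\sigma)(s,X_i(s))\,dW_i(s),\qquad G(t)=NT\|t\sigma\|_N^2,$$
and
$$\chi^2(S)=\sup_{t\in S}\frac{M(t)^2}{G(t)}=\sup_{t\in S}\{2M(t)-G(t)\},$$
with $0/0=0$. By Pythagoras' theorem, on $\Lambda_K$,
$$\|\hat b_S-b\|_N^2\le\inf_{t\in S}\|t-b\|_N^2+\frac{\sigma_1^2}{NT}\chi^2(S), \tag{2.1}$$
with equality if $\sigma\equiv\sigma_1$. The variance term of $\hat b_S\mathbf 1_{\Lambda_K}$ is thus governed by $\mathbb E[\chi^2(S)\mathbf 1_{\Lambda_K}]$, whose analogue in regression is at most $m$. If the elements of $S$ vanish outside a set $A$, then $b$ may be replaced by $b\mathbf 1_A$, here and in Section 3.

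### 2.3. Homogeneous spaces

**Theorem 2.1.** *Assume (H) and let $\varepsilon\in(0,1)$. For every homogeneous space $S$ and every $x\ge0$,*
$$\mathbb P\Big(\Lambda_K,\ \chi^2(S)>(1+\varepsilon)m+C\big[\log\log K+(x+\log N)^6\big]\Big)\le e^{-x}.$$
*In particular,*
$$\mathbb E[\chi^2(S)\mathbf 1_{\Lambda_K}]\le(1+\varepsilon)m+C(\log\log K+\log^6N).$$

The next result shows that the term $\log\log K$ has the right order.

**Theorem 2.2.** *Consider the Brownian model. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $d,m,K$ depend on $N$ and satisfy*
$$d\le m\le N,\qquad d/\log N\to\infty,\qquad d\le c_\varepsilon\log\log K.$$
*Then there are homogeneous spaces of dimension $m$ with $L(S)\le1$, $\mathbb P(\Lambda_K)\to1$ and*
$$\mathbb E[\chi^2(S)\mathbf 1_{\Lambda_K}]\ge(1-o(1))\big(m+(3-\varepsilon)d\big).$$

The excess arises at the highest point reached by the sample. Seen from that point, local time behaves like a squared Bessel process of dimension four. A sufficiently steep exponential function picks up the drift of this process wherever the maximum falls.

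### 2.4. Spaces depending on time

**Theorem 2.3.** *Assume (H). Let $\varepsilon\in(0,1)$, $x\ge0$ and $\lambda_x=x+\log(NK)$. For every space $S$, each of the following inequalities holds on $\Lambda_K$ outside an event of probability at most $e^{-x}$:*
$$\chi^2(S)\le(1+\varepsilon)m+C(1+K/N)^{3/2}\lambda_x^7, \tag{2.2}$$
$$\chi^2(S)\le Cm\log\Big(2+\frac{K\lambda_x^3}{Nm^{2/3}}\Big)+C\lambda_x^7. \tag{2.3}$$
*With $x=0$ and a larger $C$, both right-hand sides bound $\mathbb E[\chi^2(S)\mathbf 1_{\Lambda_K}]$.*

**Theorem 2.4.** *Consider the Brownian model. There are numerical constants $c,C,N_0$ such that, if $N\ge N_0$, $2\le m\le N$ and $K\ge CNm^{2/3}\log N$, then some space of dimension $m$ satisfies $L(S)\le1$, $\mathbb P(\Lambda_K)\ge1-1/N$ and*
$$\mathbb E[\chi^2(S)\mathbf 1_{\Lambda_K}]\ge cm\log\frac{K}{Nm^{2/3}\log N}.$$

Letting $K\to\infty$ shows that, without a cutoff, the risk is unbounded over two-dimensional spaces for each fixed $N\ge N_0$.

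### 2.5. The two thresholds

In the Brownian model, let $\mathcal V$ be the supremum of $m^{-1}\mathbb E[\chi^2(S)\mathbf 1_{\Lambda_K}]$ over all spaces of dimension $m$. Let $\mathcal V_{\rm hom}$ be the supremum over homogeneous ones.

**Corollary 2.1.** *Let $N\to\infty$.*

(i) *If $m\le N$ and $m/\log^6N\to\infty$, then $\limsup\mathcal V_{\rm hom}\le1$ if and only if $\log\log K=o(m)$.*

(ii) *Let $m=\lfloor N^p\rfloor$ and $K=N^q$, with $0<p\le1$ and $q>0$. If $q<1+2p/3$, then $\limsup\mathcal V\le1$. If $q>1+2p/3$, then $\mathcal V\asymp\log N$.*

For necessity in (i), pass to a subsequence on which $\log\log K\ge\alpha m$ for some $\alpha>0$, and apply Theorem 2.2 with $d=\lfloor(1\wedge c_{1/2}\alpha)m\rfloor$. The other assertions follow directly from Theorems 2.1, 2.3 and 2.4.

## 3. Data-driven procedure

Let $\{0\}=S_0\subset S_1\subset\dots\subset S_N$, with $\dim S_m=m$. Write $\hat b_m=\hat b_{S_m}$ and $\hat b_0=0$. Let $\widehat{\mathcal M}$ consist of $0$ and those $m$ for which $\Lambda_K(S_m)$ occurs. We select
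$$\hat m\in\arg\min_{m\in\widehat{\mathcal M}}\{-\|\hat b_m\|_N^2+{\rm pen}(m)\},\qquad {\rm pen}(m)=\kappa\sigma_1^2\frac m{NT}.$$

**Theorem 3.1.** *Assume (H) and $\kappa>1$. Then*
$$\mathbb E\|\hat b_{\hat m}-b\|_N^2\le C\,\mathbb E\min_{m\in\widehat{\mathcal M}}\Big\{\inf_{t\in S_m}\|t-b\|_N^2+{\rm pen}(m)\Big\}+\frac{C\Delta}{NT},$$
*where $\Delta=\log\log K+\log^6N$ for homogeneous spaces, and $\Delta=(1+K/N)^{3/2}\log^7(NK)$ in general.*

The condition $\kappa>1$ is the one found for Gaussian models by Birgé and Massart (2007). For the usual noncompact bases, $K$ can be taken so large that, with high probability, no dimension is excluded.

**Corollary 3.1.** *Assume (H) and $\kappa>1$. Take the Hermite spaces with $A=\mathbb R$, or the Laguerre spaces with $A=\mathbb R^+$, and let $K=e^{N^2}$. Then, for a constant $C'$ that may also depend on $b$ and $\sigma$,*
$$\mathbb E\|\hat b_{\hat m}-b\mathbf 1_A\|_N^2\le C\min_{m\le N}\Big\{\inf_{t\in S_m}\|t-b\mathbf 1_A\|_f^2+{\rm pen}(m)\Big\}+\frac{C'\log^6N}{NT}.$$

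At the doubly exponential level, the Gaussian calibration is no longer valid for all collections.

**Theorem 3.2.** *Consider the Brownian model and let $0<\kappa<4$. There are $c,C>0$ and, for each $N$, nested homogeneous spaces with $L(S_m)\le1$ such that, if $K\ge\exp(e^{CN})$,*
$$\mathbb P\big(\|\hat b_{\hat m}-b\|_N^2\ge c\big)\to1.$$

These examples satisfy Assumptions (A1) and (A2) of Comte and Genon-Catalot (2020). They cover the value $\kappa=2$ retained in that paper's simulations.

## 4. Concluding remarks

In the homogeneous case, the threshold governs the leading constant of the variance and the admissible penalties. Theorem 2.2 asserts no loss in order, and we do not claim that $4$ is the largest possible factor. With time dependence, the order itself changes, and our bounds locate the transition up to logarithmic factors in $K$.

All the results concern the empirical norm, and the lower bounds use spaces designed for the purpose. The upper bounds do not cover the unbounded or degenerate diffusion coefficients allowed by Comte and Genon-Catalot (2020).

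## 5. Proofs

### 5.1. Preliminaries

Let $F(x)=\int_{x_0}^xdu/\sigma(u)$ and $Y_i=F(X_i)$. Then $Y_i(0)=0$ and
$$dY_i=a(s,Y_i)\,ds+dW_i,\qquad |a(s,y)|\le C(1+|y|).$$
In Sections 5.2 and 5.3, we identify $t$ with $(t\sigma)(s,F^{-1}(y))$, so that $G(t)=\sum_i\int_0^Tt^2(s,Y_i(s))\,ds$. The form $\sigma_1^2L(S)\|\cdot\|^2$ becomes a deterministic positive definite quadratic form $H$ satisfying
$$\|t\|_\infty^2\le H(t),\qquad H\le K_0G\ \text{ on }\Lambda_K,\qquad K_0=\frac{\sigma_1^2K}{\sigma_0^2NT}. \tag{5.1}$$

Gronwall's lemma gives $\sup|Y_i|\le C(1+\sup|W_i|)$. By Girsanov's theorem, the law of $Y_1$ has a positive density $D$ with respect to Wiener measure. For small $r>0$, the Cauchy–Schwarz inequality yields
$$\mathbb ED(Y_1)^r\le\Big(\mathbb E\exp\Big\{(2r^2+r)\int_0^Ta^2(s,Y_1(s))\,ds\Big\}\Big)^{1/2}\le C.$$
By Hölder's inequality, there is therefore $\gamma>0$ such that, for all measurable sets of paths $E$,
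$$\mathbb P(Y_1\in E)\le C\,\mathbb P(W_1\in E)^\gamma. \tag{5.2}$$

The first lemma is the method of mixtures of de la Peña, Klass and Lai (2004), followed by a union bound.

**Lemma 5.1.** *Let $\mathcal Q$ be a deterministic finite set of quadratic forms on $S$, and let $\rho\ge1$ and $\alpha,x>0$. With probability at least $1-e^{-x}$ the following holds. If $G$ is positive definite and $V\le G\le\rho V$ for some $V\in\mathcal Q$, then*
$$\chi^2(S)\le(1+\alpha)\big\{m\log(1+\rho/\alpha)+2\log|\mathcal Q|+2x\big\}.$$

*Proof.* Only positive definite $V$ matter. Integrate $\mathbb Ee^{M(t)-G(t)/2}\le1$ against the centered Gaussian law on $S$ with precision $\alpha V$. Markov's inequality then gives, outside probability $e^{-x}/|\mathcal Q|$ and in matrix notation,
$$M'(G+\alpha V)^{-1}M\le\log\det\big({\rm Id}+(\alpha V)^{-1}G\big)+2\log|\mathcal Q|+2x.$$
Take a union bound and use $G+\alpha V\le(1+\alpha)G$. □

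With $\alpha=1/\varepsilon$, the coefficient of $m$ is at most $(1+\varepsilon)\rho$. Both upper bounds thus reduce to approximating $G$ by a small deterministic family.

From now on, $Z=|B|^2$, where $B$ is a four-dimensional Brownian motion started at zero. Since $1/Z$ is a positive supermartingale after any time $r_0>0$, and $\mathbb E[1/Z(r_0)]=1/(2r_0)$,
$$\mathbb P\Big(\inf_{r\ge r_0}Z(r)\le ur_0\Big)\le u/2. \tag{5.3}$$

**Lemma 5.2.** *Let $\mu$ and $\ell$ be the maximum and the occupation density of a Brownian motion on $[0,T]$. For $0<\delta<1\le R$ and any measurable set $E$,*
$$\mathbb P\big(\delta<\mu\le R,\ (\mu,\ell(\mu-\cdot)|_{[0,\delta]})\in E\big)\le CR\delta^{1/3}+\delta^{-1/3}\int_\delta^R\mathbb P\big((y,Z|_{[0,\delta]})\in E\big)\,dy.$$

*Proof.* Put $u=\delta^{1/3}$. The event $\{\mu-W(T)\le u\}$ has probability at most $Cu$. On its complement apply (6.1), where the weight is at most $1/u$.

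If the Bessel process in (6.1) is run forever, the two pieces of the path have independent squared Bessel profiles of dimension two on $[y-\delta,y]$. Their sum has the law of $Z$. Stopping at $T$ changes this profile only if the Bessel process returns to $\delta$ from above $u$, which has probability at most $\delta/u$. □

### 5.2. Proof of Theorem 2.1

We may assume $\varepsilon\le1/10$. Set
$$n=\log\log K,\qquad\lambda=x+\log(Nmn)+\lambda_*,$$
where the large constant $\lambda_*$ is chosen last. Call an event *likely* if its complement has probability at most $Ce^{-2\lambda}$. Let $A_0=3/\gamma$. By (5.2), if a property of one path fails with Wiener probability at most $Ce^{-A_0\lambda}$, then it is likely to hold for all $N$ paths.

Let $\ell_i$ and $\mu_i$ be the occupation density and the maximum of $Y_i$. Put $\ell=\sum_i\ell_i$ and $\mu=\max_i\mu_i$, so that $G(t)=\int t^2\ell$. We approximate $\ell$ on the positive half-line; the negative half-line is treated by symmetry.

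A closed dyadic interval $I$ is *flat* if $\sup_I\ell\le(1+\varepsilon)\inf_I\ell$, and *rough* otherwise. Choose powers of two satisfying, within a factor of two,
$$R\asymp C\sqrt\lambda,\quad\delta\asymp e^{-A_1\lambda},\quad v\asymp e^{-A_2\lambda},\quad\eta\asymp ve^{-3\lambda},\quad\omega\asymp e^{-A_3(\lambda+n)}.$$
The constants $A_1,A_2,A_3$ are taken sufficiently large, in that order.

*Step 1: the neighborhood of the maximum.* The Brownian maximum has a bounded density and Gaussian tails. By (5.2) and independence, it is likely that all the $\mu_i$ lie in $(2\delta,R-1)$ and are more than $2\delta$ apart.

Let $z$ be the multiple of $\delta$ with $\delta\le\mu-z<2\delta$. Only the highest path contributes to $\ell$ on $[z,\mu]$. Put $A'=A_0+A_1$ and apply Lemma 5.2 with $2\delta$. A property is then likely for $(\mu,\ell(\mu-\cdot)|_{[0,2\delta]})$ as soon as its failure probability for $(y,Z)$, integrated over $y\in[2\delta,R]$, is at most $Ce^{-A'\lambda}$.

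By (5.3) and Doob's inequality, the following bounds fail for $Z$ with probability at most $C\omega^{1/4}$. They are therefore likely:
$$\ell\le\omega^{3/4}\ \text{ on }[\mu-\omega,\mu],\qquad\ell\ge\omega^{5/4}\ \text{ on }[z,\mu-\omega]. \tag{5.4}$$
We claim that two more properties are likely.

(a) At most $C(n+\lambda^3)$ rough intervals of length between $\omega^2$ and $\delta$ lie in $[z,z+2\delta]$.

(b) Those of length $\omega^2$ lie in $[\mu-\omega,\infty)$.

Fix $y$, and reflect the dyadic grid about $y$. If $[r,r+h]$ is rough for $Z$, then $|B(r)|\le C\sup_{s\le h}|B(r+s)-B(r)|$. The supremum is independent of the past at time $r$, and its fourth moment is $Ch^2$. Given the past at time $r'<r$, the density of $B(r)$ is at most $C(r-r')^{-2}$. Hence
$$\mathbb P\big([r,r+h]\text{ is rough}\mid\mathcal F^B_{r'}\big)\le Ch^2/(r-r')^2. \tag{5.5}$$
Summing this with $r'=0$, $h=\omega^2$ and $r\ge\omega/2$ gives at most $C\omega$. This proves (b).

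For (a), at most three intervals of each length $h$ meet $[0,h]$. These contribute $O(\lambda+n)$ in total. Assign every other rough interval $[r,r+h]$ to the index $j$ with $2^{-j}\le r<2^{1-j}$. There are $J=O(\lambda+n)$ relevant indices. Let $\zeta_j$ count the intervals assigned to $j$, and let $\zeta_{jl}$ count those of length $2^{-j-l}$, $l\ge0$.

Condition on $\mathcal F^B_{2^{-j-1}}$. By (5.5), the probability that $\zeta_{jl}\ge1$ is at most $C2^{-l}$. At the end of a rough interval, the conditional expected number of later rough intervals of that length is at most $1+\sum_kCk^{-2}\le C$. Repeated use of Markov's inequality shows that $\zeta_{jl}>Ck$ has conditional probability at most $C2^{-l-k}$. Treating $l\le k$ and $l>k$ separately, we obtain
$$\mathbb P(\zeta_j>Ck^2\mid\mathcal F^B_{2^{-j-1}})\le C2^{-k},\qquad k\ge1.$$

Since $J\le Ce^\lambda$, all the $\zeta_j$ are at most $\bar\zeta=C\lambda^2$ outside probability $Ce^{-A'\lambda}$. Moreover,
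$$\mathbb E\big[e^{(\zeta_j\wedge\bar\zeta)/\bar\zeta}\mid\mathcal F^B_{2^{-j-1}}\big]\le e^{C/\bar\zeta},$$
and $\zeta_j$ is $\mathcal F^B_{2^{2-j}}$-measurable. Chernoff's bound on each residue class of $j$ modulo $3$ gives $\sum_j\zeta_j\le C(J+\bar\zeta\lambda)$ outside probability $Ce^{-A'\lambda}$. This proves (a).

*Step 2: rough intervals of length at least $\eta$.* It is likely that, for every $i$ and every dyadic $I=[y,y+h]\subset[0,R]$ with $h\ge\eta$,
$$\sup_I\ell_i\le(1+\varepsilon/2)\inf_I\ell_i+C\lambda h\,\mathbf 1_{\{\mu_i\ge y\}}. \tag{5.6}$$
To see this, stop a Brownian motion when its local time at $y$ exceeds $u$. Its profile to the right of $y$ is a squared Bessel process of dimension zero started at $u$. By the exponential martingale inequality, this profile stays within $\varepsilon u/10$ of $u$ throughout $I$, except with probability $2e^{-cu/h}$.

Take a union bound over $I$ and over $u_k=C\lambda h(1+\varepsilon/10)^k$, $k\ge0$. By monotonicity in time, the profile at $T$ lies either below the one for $u_0$ or between two consecutive ones. This proves (5.6).

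Let $N(y)=\#\{i:\mu_i\ge y\}$. Summing (5.6) over $i$ shows that, for some constant $C_1\ge1$,
$$I\text{ rough}\quad\Longrightarrow\quad N(y)\ge1\ \text{ and }\ \sup_I\ell\le C_1\lambda hN(y). \tag{5.7}$$
Call $y\in h\mathbb N\cap[0,\mu_i]$ *low for path $i$* if $\ell_i(y)\le2C_1\lambda h$. If $I$ is rough, then $y$ is low for at least $N(y)/2$ paths.

It is likely that each path has at most $C\lambda^3$ low points for each $h$. Indeed, at the hitting time of a fixed grid point, the Brownian profile read downward to zero is $|\widetilde B|^2$, where $\widetilde B$ is a planar Brownian motion. From any starting point, the expected number of $k\le R/h$ with $|\widetilde B(kh)|^2\le2C_1\lambda h$ is at most
$$1+\sum_{1\le k\le R/h}C_1\lambda/k\le C\lambda^2.$$
By the Markov property, this number exceeds $Cj\lambda^2$ with probability at most $2^{-j}$. Take $j=C\lambda$, and a union bound over $h$ and over the highest grid point reached.

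If $y$ is low for the path with the $k$th largest maximum, then $N(y)\ge k$. The number of rough intervals of length $h$ is therefore at most
$$\sum_{k\le N}\frac2k\,C\lambda^3\le C\lambda^4.$$
Altogether, there are at most $C\lambda^5$ rough intervals of length at least $\eta$.

*Step 3: two negligible regions.* For a fixed multiple $z'\le R$ of $\delta$, let $k_{z'}$ be the sum of the squares of an orthonormal basis of $S|_{[0,z']}$ in $\mathbb L^2([0,z'])$. Then $\int k_{z'}\le m$, and $t^2\le k_{z'}\int_0^{z'}t^2$ almost everywhere on $[0,z']$ for $t\in S$.

At the hitting time of $z'+\delta$, Brownian local time at $y\in[0,z']$ is exponential with mean at least $2\delta$. Under Wiener measure, therefore,
$$\mathbb P\Big(\mu_i\ge z'+\delta,\ \int_0^{z'}k_{z'}\mathbf 1_{\{\ell_i<v\}}>\frac12\Big)\le\frac{mv}\delta.$$
By a union bound over $z'$, it is likely that at least half of $\int_0^zt^2$ comes from $\{\ell\ge v\}$, for all $t\in S$. Then
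$$\int_0^zt^2\le\frac2vG(t),\qquad\int_0^zt^2\ell\,\mathbf 1_{\{\ell\le C_1\lambda N\eta\}}\le\frac{2C_1\lambda N\eta}{v}G(t)\le\varepsilon G(t). \tag{5.8}$$

The cutoff enters in the treatment of the second region. Consider the deterministic increasing family of forms
$$\Gamma_y(t)=\int_0^yt^2+H(t)/K_0.$$
By (5.1), the function $\phi(y)=\log\det\Gamma_y$ increases by at most $m\log(1+RK_0)\le Ce^{2\lambda+n}$ on $[0,R]$. Consequently,
$$\int_\omega^R\big(\phi(y)-\phi(y-\omega)\big)\,dy\le C\omega e^{2\lambda+n}.$$
The integrand exceeds $\omega^{3/4}$ on a set of measure at most $C\omega^{1/4}e^{2\lambda+n}$. By Step 1, it is likely that $\mu$ avoids this set.

All eigenvalues of $\Gamma_{\mu-\omega}^{-1}\Gamma_\mu$ then lie in $[1,e^{\omega^{3/4}}]$, so $\int_{\mu-\omega}^\mu t^2\le2\omega^{3/4}\Gamma_{\mu-\omega}(t)$. On $\Lambda_K$, (5.1), (5.4) and (5.8) give
$$\Gamma_{\mu-\omega}\le(2/v+\omega^{-5/4}+1)G\le4\omega^{-5/4}G.$$
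Using (5.4) once more,
$$\int_{\mu-\omega}^\infty t^2\ell\le8\omega^{1/4}G(t)\le\varepsilon G(t),\qquad t\in S. \tag{5.9}$$

*Step 4: the approximating family.* We work on $\Lambda_K$ and on the preceding likely events. Starting from $[0,R]$, bisect a rough interval if its length exceeds $\eta$, or if it lies in $[z,z+2\delta]$ and its length exceeds $\omega^2$. By (a) and Step 2, the resulting binary tree has at most $C(n+\lambda^5)$ nodes.

Discard the leaves contained in $[\mu-\omega,\infty)$. Also discard those contained in $[0,z]$ on which $\sup\ell\le C_1\lambda N\eta$. By (b) and (5.7), every remaining leaf is flat. On these leaves $\omega^2\le\ell\le e^{C\lambda}$. The lower bound follows from the construction and (5.4). The upper bound follows from (5.6) with $h=\eta$ and from $\int\ell_i=T$.

Set $g=0$ on discarded leaves. On each remaining leaf, let $g$ be the largest integer power of $1+\varepsilon$ not exceeding $\inf\ell$. Do the same on the negative half-line, and put $V(t)=\int t^2g$. By (5.8) and (5.9),
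$$V\le G\le(1+\varepsilon)^2V+4\varepsilon G.$$

We now count the possible functions $g$. There are at most $e^{C(n+\lambda^5)}$ choices for the trees and their discarded leaves. The exponents on adjacent retained leaves differ by at most one. Retained leaves form at most $C\lambda^5$ runs, since on the positive side these runs are separated by leaves in $[0,z]$. The first exponent of a run has at most $C(\lambda+n)\le e^{C\lambda}$ possible values.

Thus $V$ belongs to a deterministic family with $\log|\mathcal Q|\le C(n+\lambda^6)$. Lemma 5.1 with $\alpha=1/\varepsilon$ gives, on $\Lambda_K$ and outside probability $Ce^{-2\lambda}\le e^{-x}$,
$$\chi^2(S)\le\frac{(1+\varepsilon)^3}{1-4\varepsilon}\,m+C(n+\lambda^6).$$
We absorb $C\log^6m$ into $\varepsilon m+C'$ and $\log^6n$ into $Cn$, and then rescale $\varepsilon$. Integrating the tail gives the bound on the expectation. □

### 5.3. Proof of Theorem 2.3

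Since $\operatorname{Tr}\widehat\Psi\le L(S)$, the event $\Lambda_K$ is empty unless $m\le K$. Assume $m\le K$, take $\varepsilon$ small, and put $\lambda=\lambda_x+\lambda_*$ with $\lambda_*$ a large constant. Let $h=T/J$, where $J$ is an integer such that $h\le\lambda^{-3}$ and $J\le e^{2\lambda}$. For $0\le k<J$, define
$$G_{ik}(t)=\int_{kh}^{(k+1)h}t^2(s,Y_i(s))\,ds,\qquad\bar G_{ik}=\mathbb E\big[G_{ik}\mid Y_i(s),\ s\le(k-1)_+h\big].$$
Put $\bar G=\sum_{i,k}\bar G_{ik}$. We have $0\le G_{ik}\le hH$. Apply (6.2) in an $H$-orthonormal basis, separately to even and odd $k$, listing the paths one after another. Outside probability $Ce^{-2\lambda}$,
$$|G(t)-\bar G(t)|\le\varepsilon\bar G(t)+C\lambda hH(t),\qquad t\in S. \tag{5.10}$$
At the same cost, we may assume $\max_i\sup|Y_i|\le C\sqrt\lambda$.

The forms $\bar G_{i0}$ are deterministic. For $k\ge1$, round $y=Y_i((k-1)h)$ to a point $y'$ of the grid with mesh $\sqrt h/\lambda$. Let $V_{k,y'}$ be the expectation of $G_{ik}$ for a Brownian motion started at $y'$ at time $(k-1)h$. We claim that
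$$|\bar G_{ik}(t)-V_{k,y'}(t)|\le\varepsilon V_{k,y'}(t)+e^{-3\lambda}hH(t). \tag{5.11}$$

Conditionally on the past, consider the process
$$Y_i((k-1)h+s)-(y-y')(1-s/h)_+,\qquad0\le s\le2h.$$
It starts at $y'$ and agrees with the original path for $s\ge h$. Switch off its drift when $|Y_i|$ reaches a sufficiently large multiple of $\sqrt\lambda$. This alters the path with probability at most $e^{-4\lambda}$.

The integral of the squared drift is now at most $Ch\lambda+2\lambda^{-2}\le C\lambda^{-2}$. Under either law, the log-likelihood ratio with respect to Brownian motion therefore exceeds $\varepsilon/2$ in absolute value with probability at most $2e^{-c\lambda^2}\le e^{-4\lambda}$. Since $0\le G_{ik}(t)\le hH(t)$, (5.11) follows.

For each $(k,y')$, count the paths rounded to $y'$. Round each nonzero count down to a power of $1+\varepsilon$, and call the result $N_{k,y'}$. Set
$$V^\circ=N\bar G_{10}+\sum_{k\ge1,\,y'}N_{k,y'}V_{k,y'}.$$
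There are at most $C\lambda^{3/2}h^{-3/2}$ pairs $(k,y')$, and each rounded count has at most $C\lambda$ values. Hence $V^\circ$ belongs to a deterministic family with
$$\log|\mathcal Q|\le C\lambda^2h^{-3/2}.$$
Since $NJe^{-3\lambda}\le1$, (5.10) and (5.11) give
$$(1-4\varepsilon)V^\circ-C\lambda hH\le G\le(1+4\varepsilon)V^\circ+C\lambda hH=:V^+.$$
On $\Lambda_K$, (5.1) then yields $V^+\le\rho G$, with $\rho=1+10\varepsilon+C\lambda hK_0$. Lemma 5.1 thus applies to $V=V^+/\rho$.

For (2.2), take $1/h$ of the order of a large multiple of $\lambda^3+\lambda K_0$, and $\alpha=1/\varepsilon$. Then $\rho\le1+11\varepsilon$ and $\log|\mathcal Q|\le C\lambda^7(1+K/N)^{3/2}$. It remains to rescale $\varepsilon$.

For (2.3), take $1/h\asymp\lambda^3+m^{2/3}\lambda^{-4/3}$ and $\alpha=1$. Then
$$\log|\mathcal Q|\le C(m+\lambda^7),\qquad\rho\le C\Big(1+\frac{K\lambda^3}{Nm^{2/3}}\Big).$$
Both choices satisfy $J\le e^{2\lambda}$ when $\lambda_*$ is large. The bounds on the expectation follow by integration. □

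### 5.4. Proof of Theorem 2.2

Both lower bounds use the following normalization. Let $\Omega_0$ be the event that all paths remain in $(-N,N)$, so that $\mathbb P(\Omega_0^c)\le2Ne^{-N^2/2}$. Suppose that $u_1,\dots,u_m$ vanish for $|x|>N$ and that, for all $c\in\mathbb R^m$,
$$\Big\|\sum c_ku_k\Big\|_\infty^2\le D^2|c|^2,\qquad\Big\|\sum c_ku_k\Big\|^2\le2D^2|c|^2.$$
Let $S$ be spanned by the functions $t_k=u_k+D\mathbf 1_{(N+k-1,N+k]}(x)$. Then $D^2|c|^2\le\|\sum c_kt_k\|^2\le3D^2|c|^2$. On $\Omega_0$, the added terms affect neither $M$ nor $G$. If $g_*$ denotes the smallest eigenvalue of the matrix of $G$ on $(u_k)$, we obtain
$$L(S)\le1,\qquad\|\widehat\Psi^{-1}\|_{\rm op}\le3D^2N/g_*\quad\text{on }\Omega_0. \tag{5.12}$$

*Construction.* Put $Q=5000/\varepsilon$, $\beta_k=N^{10}Q^k$ and $\delta=N^{-9}$. For $k\le d$, let
$$u_k(x)=2^{-k}e^{\beta_k(x-N)}\mathbf 1_{(0,N]}(x).$$
The remaining $m-d$ functions are the indicators of a partition of $(-1,0]$ into equal intervals. We may take $D=1$. On $\Omega_0$, the two groups contribute additively to $\chi^2(S)$, because their supports are disjoint. We keep the notation $\ell,\mu_i,\mu$ of Section 5.2.

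*The exponential functions.* Let $\psi(r)=\sum_{k\le d}\beta_ke^{-\beta_kr}$. Since $\mathbb EZ(r)=4r$ and $\beta_k\delta=NQ^k$,
$$\mathbb E\int_0^\delta|\psi'|Z=4d-o(1),\qquad\mathbb E\int_0^\delta\psi^2Z\le\sum_{k,l}\frac{4\beta_k\beta_l}{(\beta_k+\beta_l)^2}\le d\Big(1+\frac8{Q-1}\Big).$$
Both $|\psi'|$ and $\psi^2$ are at most $C/r^2$. By Hardy's inequality, the square roots of the two integrals are Lipschitz functions of $B$ in the Cameron–Martin norm, with a bounded constant. By Gaussian concentration, each integral is within $\varepsilon d/20$ of its mean outside probability $Ce^{-cd}=o(N^{-6})$. By (5.3), outside probability $N^{-6}$,
$$Z\ge N^{-6}/\beta_d\quad\text{on }[1/\beta_d,\delta]. \tag{5.13}$$

Apply Lemma 5.2 with $R=N$, and take a union bound over the paths. With probability tending to one, these estimates hold for the profile of every path at its maximum. Also with probability tending to one, the maxima are more than $\delta$ apart, $\mu_i-W_i(1)>\delta$ for all $i$, and $\ell(0)\le N^2$. The estimates then hold with $\ell(\mu-\cdot)$ in place of $Z$.

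The function $t(x)=-2\psi(\mu-x)\mathbf 1_{(0,N]}(x)$ is a linear combination of $u_1,\dots,u_d$. Applying the Itô–Tanaka formula to a primitive of each $u_k$ and using linearity, we get on $\Omega_0$
$$M(t)=\sum_i\int_0^{W_i(1)}t(x)\,dx-\frac12t(0+)\ell(0)+\int_0^\mu|\psi'(r)|\,\ell(\mu-r)\,dr.$$
For $r\ge\delta$ and large $N$, the quantities $\psi(r)$, $|\psi'(r)|$ and $\int_r^\infty\psi$ are at most $e^{-N}$. Thus the first two terms are $o(1)$, as are the contributions of $r\ge\delta$ to $M(t)$ and $G(t)$. With probability tending to one,
$$2M(t)-G(t)\ge8d-4d\Big(1+\frac8{Q-1}\Big)-\frac{6\varepsilon d}{20}-o(1)\ge(4-\varepsilon)d. \tag{5.14}$$

*The indicators.* By the law of large numbers in $C([-1,0])$, $\ell/N$ converges uniformly to the positive continuous function $\mathbb E\ell_1$. Hence, on an event of probability tending to one, $G(u_k)/\mathbb EG(u_k)\to1$ uniformly in $k>d$, and $G(u_k)\ge c$.

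We also have $\mathbb EM(u_k)^2=\mathbb EG(u_k)$ and $\mathbb EM(u_k)^4\le C\,\mathbb EG(u_k)^2\le C(\mathbb EG(u_k))^2$. Let $\Omega_1$ be the intersection of all the events above. The Cauchy–Schwarz inequality gives
$$\sum_{k>d}\mathbb E\Big[\frac{M(u_k)^2}{G(u_k)}\mathbf 1_{\Omega_1}\Big]\ge(1-o(1))(m-d). \tag{5.15}$$

*The cutoff.* Consider the Lebesgue Gram matrix of the functions $\sqrt{\beta_k}e^{-\beta_kr}$ on $[1/\beta_d,\delta]$. Its diagonal entries are at least $1/16$. Its off-diagonal row sums are at most $2/(\sqrt Q-1)\le1/32$. Its smallest eigenvalue is therefore at least $1/32$. By (5.13), on $\Omega_1$ and for large $N$,
$$g_*\ge\frac{4^{-d}e^{-2N\beta_d}}{32N^6\beta_d^2}\ge e^{-3N\beta_d}.$$
Since $d/\log N\to\infty$, (5.12) gives $\|\widehat\Psi^{-1}\|_{\rm op}\le\exp(Q^{2d})$ for large $N$. With $c_\varepsilon=1/(2\log Q)$, this shows that $\Omega_1\subset\Lambda_K$. Inequalities (5.14) and (5.15) complete the proof. □

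### 5.5. Proof of Theorem 2.4

We place many small boxes where the sample is sparse, and fit the drift of a Brownian bridge in each one. Set
$$h=\frac1{m^{2/3}\log N},\qquad\theta^2=\frac{6N}{hK}.$$
The assumption on $K$ makes $\theta$ as small as needed.

*The boxes.* Let $p_s$ be the $\mathcal N(0,s)$ density. For $s\in[1/2,1]$ and large $N$, there is $x_s\in(0,\sqrt{2\log N}]$ with $N\sqrt h\,p_s(x_s)=1$.

Take $\lfloor1/(2h)\rfloor$ disjoint time intervals $[s,s+h)$ in $[1/2,1]$. For each, take $\lfloor m^{1/3}\rfloor$ disjoint open intervals of length $2\sqrt h$ in $[x_s,x_s+2/\sqrt{\log N}]$. This gives at least $m$ boxes, of which we keep $\lfloor m/2\rfloor$. On the closure of each box, the Brownian density is comparable to $1/(N\sqrt h)$, with numerical constants.

In box $j$, use Brownian scaling to obtain coordinates $(r,w)\in[0,1)\times(-1,1)$. Write $w(r)$ for a rescaled path. Call a path *suitable* if $|w(r)|<1$ on $[0,1]$ and
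$$(w(1)-w(1-\theta))^2\le C_0\theta.$$
A Brownian motion stays within distance less than $1/2$ of its start on $[0,1]$ with some probability $p_*>0$. Take $C_0=2/p_*$. By Markov's inequality, a given path is suitable with probability at least $\frac12p_*\mathbb P(|w(0)|\le1/2)\ge c/N$.

By the strong Markov property, a given path visits the box with probability at most $3\,\mathbb P(|w(1)|\le1)\le C/N$. Let $E_j$ be the event that one path is suitable and no other path visits the box. For large $N$,
$$\mathbb P(E_j\cap\Omega_0)\ge N\frac cN\Big(1-\frac CN\Big)^{N-1}-\mathbb P(\Omega_0^c)\ge c'>0.$$

*The space.* In the coordinates of box $j$, define
$$f_{2j-1}=\frac{\mathbf 1_{\{0\le r\le1-\theta,\ |w|<1\}}}{\sqrt h\,(1-r)},\qquad f_{2j}=wf_{2j-1}.$$
If $m$ is odd, put $f_m=0$. Let
$$u_k=f_k+\sqrt{2m/N}\;\mathbf 1_{[(k-1)/(2m),\,k/(2m))\times[-N,N]}.$$
The added strips are disjoint from one another and from the boxes. On $\Omega_0$, the $k$th strip contributes $1$ to $G(u_k)$ and a standard normal variable $\xi_k$ to $M(u_k)$. In particular, $g_*\ge1$.

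The normalization (5.12) applies with $D^2=2/(h\theta^2)$. Since $3D^2N=K$, we obtain $L(S)\le1$ and $\Omega_0\subset\Lambda_K$.

*The variance.* On $E_j$, let $w(\cdot)$ be the suitable path. Itô's formula for $(y-w(r))^2/(1-r)$ gives
$$(2M-G)(yf_{2j-1}-f_{2j})=\log\frac1\theta+(y-w(0))^2-\frac{(y-w(1-\theta))^2}\theta.$$
Both sides are polynomials in $y$, so the identity holds for all $y$ at once. Choose $y=w(1)\in(-1,1)$. On $E_j\cap\Omega_0$,
$$(2M-G)(w(1)t_{2j-1}-t_{2j})\ge\log\frac1\theta-C_0-2-2|\xi_{2j-1}|-2|\xi_{2j}|.$$
Different pairs have disjoint supports. Summing these test functions over the indices $j$ for which $E_j$ occurs gives
$$\mathbb E[\chi^2(S)\mathbf 1_{\Lambda_K}]\ge\lfloor m/2\rfloor\big\{c'(\log(1/\theta)-C_0)-6\big\}.$$
This is the stated bound when the constant in the assumption on $K$ is large enough. □

### 5.6. Proofs of the results of Section 3

*Proof of Theorem 3.1.* Choose $\varepsilon\in(0,1)$ with $\tau=(1+\varepsilon)/\kappa<1$, and set
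$$\Xi=\max_{m\in\widehat{\mathcal M}}\big(\chi^2(S_m)-(1+\varepsilon)m\big)_+.$$
Theorem 2.1 or (2.2), with $x+\log N$ in place of $x$, and a union bound give $\mathbb E\Xi\le C\Delta$.

For $m\in\widehat{\mathcal M}$ and $t\in S_m$, the definition of $\hat m$ yields
$$\|\hat b_{\hat m}-b\|_N^2\le\|t-b\|_N^2+\frac{2M(\hat b_{\hat m}-t)}{NT}+{\rm pen}(m)-{\rm pen}(\hat m).$$
The martingale term is at most
$$\tau\|\hat b_{\hat m}-t\|_N^2+\frac{\sigma_1^2\chi^2(S_{m\vee\hat m})}{\tau NT}\le\tau\|\hat b_{\hat m}-t\|_N^2+{\rm pen}(m)+{\rm pen}(\hat m)+\frac{\sigma_1^2\Xi}{\tau NT}.$$
Use $\tau\|\hat b_{\hat m}-t\|_N^2\le\sqrt\tau\,\|\hat b_{\hat m}-b\|_N^2+C\|t-b\|_N^2$ and rearrange. Minimizing over $(m,t)$ and taking expectations proves the theorem. □

*Proof of Corollary 3.1.* The law of $Y_1$ is equivalent to Wiener measure. Hence, for some $c>0$, the occupation density of $X_1$ exceeds $c$ throughout $[0,1]$ with positive probability. By independence, outside an event of probability $e^{-c'N}$,
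$$\|t\|_N^2\ge\frac c{NT}\int_0^1t^2\qquad\text{for all }t.$$
Expansion in Legendre polynomials shows that a polynomial $P$ of degree less than $m$ satisfies $P(x)^2\le(C(1+|x|))^{2m}\int_0^1P^2$. For either basis, it follows that $\|t\|^2\le(Cm)^{2m}\int_0^1t^2$ on $S_m$. Moreover, $L(S_m)\le2m$.

Thus, for large $N$, we have $\widehat{\mathcal M}=\{0,\dots,N\}$ outside the exceptional event. Apply Theorem 3.1, using $m=0$ on that event together with $\mathbb E\|b\|_N^4\le C$. Bounded values of $N$ are absorbed into $C'$. □

*Proof of Theorem 3.2.* Fix $0<\varepsilon<1\wedge(4-\kappa)$. Use the construction of Section 5.4 with $d=m=N$, and let $S_k={\rm span}(t_1,\dots,t_k)$. Take $C=1/c_\varepsilon$.

On $\Omega_1$, all these spaces pass the cutoff, and (5.14) gives $\|\hat b_N\|_N^2\ge4-\varepsilon$. Comparing the criterion at $\hat m$ and at $N$ shows that $\|\hat b_{\hat m}\|_N^2\ge4-\varepsilon-\kappa>0$. Since $b=0$ and $\mathbb P(\Omega_1)\to1$, the result follows. □

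## 6. Theoretical tools

Let $W$ be a Brownian motion started at zero, and let $\tau_y$ be its hitting time of $y\ge0$. Let $U$ be an independent three-dimensional Bessel process started at zero. Local times are normalized as occupation densities.

**Theorem 6.1** (Ray–Knight and Williams; see Revuz and Yor (1999), Chapter XI, and Williams (1974)).

(i) *At time $\tau_y$, the local time of $W$ at $y-r$, $0\le r\le y$, is a squared Bessel process of dimension two started at zero.*

(ii) *When the local time of $W$ at $y$ first exceeds $u$, its local time at $y+r$, $r\ge0$, is a squared Bessel process of dimension zero started at $u$.*

(iii) *The total local time of $U$ at $r\ge0$ is a squared Bessel process of dimension two started at zero.*

**Theorem 6.2** (Decomposition at the maximum; Denisov (1984), Imhof (1984)). *Let $W^y(s)=W(s)$ for $s\le\tau_y$, and $W^y(s)=y-U(s-\tau_y)$ afterwards. For every nonnegative measurable functional $\Phi$ on $C([0,T])$,*
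$$\mathbb E\Phi(W)=\int_0^\infty\mathbb E\Big[\Phi(W^y)\frac{\mathbf 1_{\{\tau_y<T\}}}{U(T-\tau_y)}\Big]\,dy. \tag{6.1}$$

**Theorem 6.3** (Adapted matrix Chernoff bound). *Let $(\mathbf X_k)$ be a finite adapted sequence of symmetric $m\times m$ matrices with $0\preccurlyeq\mathbf X_k\preccurlyeq{\rm Id}$. Put $\bar{\mathbf X}=\sum_k\mathbb E[\mathbf X_k\mid\mathcal F_{k-1}]$. For $0<\varepsilon\le1$ and $u>0$, with probability at least $1-2me^{-u}$,*
$$(1-\varepsilon)\bar{\mathbf X}-\frac u\varepsilon{\rm Id}\preccurlyeq\sum_k\mathbf X_k\preccurlyeq(1+\varepsilon)\bar{\mathbf X}+\frac u\varepsilon{\rm Id}. \tag{6.2}$$

Indeed, $e^{\theta\mathbf X_k}\preccurlyeq{\rm Id}+(e^\theta-1)\mathbf X_k$. The supermartingale of Tropp (2011, Section 2) therefore gives $\mathbb E\operatorname{Tr}\exp(\theta\sum_k\mathbf X_k-(e^\theta-1)\bar{\mathbf X})\le m$. Markov's inequality with $\theta=\pm\varepsilon$ yields (6.2).
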